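# A Short Proof of the Equilibrium Theorem for Group Testing with Selfish Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In Combinatorial Group Testing (CGT) with selfish agents, $k$ out of $n$ agents are active, and each of them wants its own id to be revealed as early as possible. Chionas, Kowalski and Krysta showed that, when $k$ is known, their algorithm `BS_Jumps` is an Adversarial Equilibrium (AE) with maximum revealing time $O(k\log(2n/k))$. We give a short, self-contained proof of this theorem, for the same algorithm and all $2\le k\le n$.

The proof rests on an exchange property of the hidden sets that agree with the feedback. This property yields a hidden set on which the search wastes no further round. On that set, an agent that loses a round by joining a query out of turn can recover only by overtaking another agent. One more exchange turns the overtaking into a collision, which is punished.

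## 1 Introduction

*Combinatorial Group Testing (CGT)*, which goes back to Dorfman [1943], is the problem of identifying a hidden set from limited feedback on its intersections with queried sets. Chionas et al. [2023b] turned it into a game in which the hidden elements decide for themselves which queries to join. Their solution concept, *Adversarial Equilibrium (AE)*, requires that a deviation which helps an agent on one hidden set must hurt it on another. Their main theorem (Theorem 3.1) gives an AE with revealing time $O(k\log(2n/k))$ for known $k$. We give a simpler proof of that theorem.

**Closest related work and its relevance.** The only earlier proof we know is in Section 6 of the full version of Chionas et al. [2023b], whose numbering we use when referring to that work. The notion of AE is due to Chionas et al. [2023a], and punishment by persistent transmission was used by Fiat et al. [2007]. The underlying tree search is that of Capetanakis [1979], Hayes [1978], and Tsybakov and Mikhailov [1978]. Skipping a query that is certain to collide appears in Massey [1980].

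Two ideas are retained from the earlier proof. An agent that leaves a query loses when it would have been alone there (their Lemma 11). An agent that enters a query out of turn can be opposed by an adversary that follows the search down the tree (their Lemma 12, our Lemma 5). Our exchange property is of the kind familiar from nested, or shifted, matroids, cf. Ardila [2003], and our count of rounds is the standard one for tree search. We prove everything that we use.

**Technical contributions.** The new ingredient is Lemma 2. It says that for any agent still waiting, there is a compatible hidden set on which *every* further round selects somebody, until that agent's turn comes. The lemma takes the place of the five-part invariant of the earlier proof, and it supplies the hidden sets for both kinds of deviation; see Table 1.

It also settles what happens after the descent. The earlier proof ends by observing that the descent costs the deviator a round. We show that the round cannot safely be won back later.

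| Task | Chionas et al. [2023b] | This paper |
|---|---|---|
| Describe compatible sets | Five simultaneous invariants (Lemma 6) | Exchange of one agent (Lemmas 1, 2) |
| Show that agents agree on the query | Case analysis over pairs of agents (Lemmas 6, 7) | Consequence of Lemma 2 (Lemma 3) |
| Bound the time | Coupling with Binary Search and a cited bound (Lemmas 8, 9) | Direct count (Lemma 4) |
| Rule out deviations | Deviation points and descent (Lemmas 10–12) | Descent, Lemma 2 and one exchange |

Table 1: The two proofs. Logarithms are binary throughout.

## 2 The Model and the Preliminaries

Let $[n]=\{0,\dots,n-1\}$ and $2\le k\le n$. A *configuration* is a $k$-element set $K\subseteq[n]$ of *active* agents. In each round, some active agents *join* the query, and everybody hears the feedback:

- $\emptyset$, if nobody joins;
- $j$, if $j$ alone joins, in which case $j$ is *selected*;
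- $\perp$, a *collision*, if at least two agents join.

An active agent is *pending* until it is selected. We write $K-x+y$ for $(K\setminus\{x\})\cup\{y\}$.

**Histories and compatibility.** Fix a deterministic algorithm. For a sequence of feedbacks $\phi$, called a *history*, let $\mathcal K_\phi$ be the family of configurations on which the algorithm produces $\phi$. Put $\mathcal K_\phi|_x=\{K\in\mathcal K_\phi:x\in K\}$. The history is *valid* if $\mathcal K_\phi\neq\emptyset$.

**Definition 1** (Revealing time). *A history $\phi$ reveals $i$ if it contains the feedback $i$, or if it is valid and all members of $\mathcal K_\phi$ contain $i$. The revealing time of $i$ in an execution is the length of the shortest prefix of its history that reveals $i$.*

On valid histories this is the definition of Chionas et al. [2023b]. Invalid histories arise only from deviations. As in their proof, such a history does not reveal an agent merely by being invalid. Section 5 shows that the theorem needs this convention.

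### 2.1 Game-theoretic framework

An active agent knows $n$, $k$ and its own id. Its *strategy* decides, as a function of the history, whether it joins the next query. Suppose that agent $i$ changes its strategy while the others stay *honest*, that is, follow the algorithm. A configuration containing $i$ is *improving* if the change decreases the revealing time of $i$, and *worsening* if it increases it. The algorithm is an *$(n,k)$-AE* if every such deviation with an improving configuration also has a worsening one. The families $\mathcal K_\phi$ always refer to honest executions.

### 2.2 Search trees

The ids label, from left to right, the leaves of a binary tree. Each internal vertex has two children, and leaf depths differ by at most one, so the height is $\lceil\log n\rceil$. Let $Q_v$ be the interval of ids below a vertex $v$. The *tour* lists the vertices in left-to-right preorder. A vertex $v$ is *ambiguous* for a family of configurations if two members of the family give different feedback to $Q_v$.

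## 3 The equilibrium for known size $k$

In `BS_Jumps`$(n,k)$, each pending agent $x$ keeps a *token* on a vertex $v$, and joins the query if $x\in Q_v$. In round 1 the token is on the left child of the root.

**Moving the token.** After a nonempty history $\phi$, the token advances along the tour, skipping the subtree just queried unless the feedback was $\perp$. It stops at the first vertex that is ambiguous for $\mathcal K_\phi|_x$, or is a leaf contained in every member of $\mathcal K_\phi|_x$.

**Grim trigger and termination.** If the token of a pending agent moves beyond that agent's leaf, the agent joins the next $4n$ queries, whatever their feedback, and then stops. Otherwise it stops when it is selected.

The prose of Chionas et al. [2023b] is informal on three points, which we have fixed from the rest of that paper. Skipping the subtree, and stopping upon selection, follow their Figure 1 and the proofs of their Lemmas 8 and 9. Stopping at an ambiguous leaf follows their procedure *update_token*.

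Once the history is invalid, no vertex is ambiguous and every leaf passes the second test. The token then advances by one leaf per round. We call this the *sweep*.

**Theorem 3.1** (Chionas et al. [2023b]). *For all $2\le k\le n$, `BS_Jumps`$(n,k)$ is an $(n,k)$-AE, and its maximum revealing time is $O(k\log(2n/k))$.*

## 4 Analysis of `BS_Jumps` – Proof of Theorem 3.1

### 4.1 Honest executions

We first study a centralized search, and then check that the agents carry it out. Until Lemma 3 identifies the two, $\mathcal K_\phi$ refers to this search.

Call a past query *closed* if it consisted of a single id or its feedback was not $\perp$. After a valid history $\phi$, let $p$ be the least id in no closed query, and let $r$ be the number of pending agents. Call a vertex $w$ *crowded* if $|K\cap Q_w|\ge2$ for all $K\in\mathcal K_\phi$. A leaf is never crowded.

> **The search.** While $r\ge1$, ask the following query $Q$.
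> - In round 1, $Q=Q_v$, where $v$ is the left child of the root.
> - Later, if $r\ge2$, $Q=Q_v$, where $v$ is the highest uncrowded vertex with leftmost leaf $p$.
> - If $r=1$, $Q=\{p,\dots,n-1\}$.

Every query is an interval starting at the current $p$. Hence agents are selected in increasing order, and the pending agents are exactly the active agents $x\ge p$. A crowded vertex can be queried only in round 1. When that happens, we call the empty history *exceptional*.

**Lemma 1** (Exchange). *Let $r\ge2$, let $K\in\mathcal K_\phi$, and let $x,y\ge p$ with $x\in K$ and $y\notin K$. Then $K-x+y\in\mathcal K_\phi$ in each of the following cases:*

*(a) $y<x$ or $y\in Q$;*

*(b) $x=\max K$ and $\mathcal K_\phi|_y\ne\emptyset$.*

*Proof.* Only a past query $Q_w$ containing $x$ or $y$ can be affected. Such a query is not closed, so it returned $\perp$, and it contains $p$. It also contains $Q=Q_v$, because $w$ is now crowded and $v$ is not. Its collision can disappear only if $x\in Q_w$ and $y\notin Q_w$, which is impossible in case (a).

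In case (b), $x\in Q_w$ means that $Q_w$ contains all $r$ pending agents of $K$, so $r-1$ remain after the exchange. If $y\notin Q_w$, a member of $\mathcal K_\phi|_y$ has at most $r-1$ pending agents in $Q_w$ and the same selected agents. That member produces a collision, so $K-x+y$ does too. $\square$

**Lemma 2** (No wasted rounds). *Let $\phi$ be a non-exceptional history of $t-1$ rounds, and let $x\ge p$ satisfy $\mathcal K_\phi|_x\neq\emptyset$. Let $j=x$ if $x\in Q$, and let $j\in Q$ be arbitrary otherwise. Then there is $K\in\mathcal K_\phi|_x$ with $K\cap Q=\{j\}$ on which $x$ is selected in round $t+|K\cap[p,x)|$.*

*Proof.* We use induction on $r$, the case $r=1$ being immediate. For $r\ge2$, the vertex $v$ is not crowded, so some $K\in\mathcal K_\phi$ has at most one agent in $Q$. By Lemma 1(a), move that agent to $j$; if there is none, move any pending agent to $j$. If now $x\notin K$, replace $\max K$ by $x$ using Lemma 1(b). Here $\max K\ne j$, since $r\ge2$.

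We have obtained $K\in\mathcal K_\phi|_x$ with $K\cap Q=\{j\}$. If $j=x$, we are done. Otherwise, take the configuration given by the induction hypothesis for the history $(\phi,j)$. $\square$

**Lemma 3.** *Suppose that $x\ge p$ and $\mathcal K_\phi|_x\ne\emptyset$. After hearing $\phi$, an agent $x$ running `BS_Jumps` joins if and only if $x\in Q$, and its token is on $v$ if $r\ge2$. In particular, `BS_Jumps` and the search produce the same history on every configuration.*

*Proof.* We use induction on the length of $\phi$. Round 1 is the same by definition. For later rounds, the induction hypothesis shows that both algorithms have the same family $\mathcal K_\phi$.

If $r=1$, then $\mathcal K_\phi|_x$ has one member, so the token goes to leaf $x$.

If $r\ge2$, the tour resumes on the path of vertices with leftmost leaf $p$. It resumes at the top of this path after a closed query, and just below a crowded vertex otherwise. Crowded vertices are internal and unambiguous, so the token passes them and reaches $v$. Lemma 2 shows that it stops there:

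- If $v$ is a leaf, it lies in some member of $\mathcal K_\phi|_x$. So it lies in all of them or is ambiguous.
- If $v$ is internal and $x\notin Q$, two choices of $j$ give different feedback.
- If $v$ is internal and $x\in Q$, feedback $x$ is possible. So is $\perp$, after moving another pending agent into $Q$ by Lemma 1(a).

In no case has the token passed leaf $x$, so the trigger does not fire. $\square$

**Lemma 4.** *An honest execution selects all active agents in fewer than $\min\{2n,\ k\log(n/k)+4k\}$ rounds.*

*Proof.* Every round but the last queries a non-root vertex. That vertex then becomes closed or crowded, so it is never queried again. This gives at most $2n-1$ rounds.

The parent $u$ of a queried vertex has at least two active agents below it. This is clear for the root. For any other $u$, when a proper descendant of $u$ is first queried we have $p=\min Q_u$, and $u$ is passed over because it is crowded. So at most $\min\{2^d,k\}$ vertices of depth $d$ are queried, and the number of rounds is at most
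$$1+\sum_{d=1}^{\lceil\log n\rceil}\min\{2^d,k\}\ <\ 2k+k\big(\lceil\log n\rceil-\lfloor\log k\rfloor\big)\ \le\ k\log(n/k)+4k.\qquad\square$$

### 4.2 Deviations

Fix an agent $i$ and a deviation of $i$ that has an improving configuration. Being revealed depends only on the history. Hence, on some configuration containing $i$, the honest and the deviating executions have different feedback in a round $t$ before which the honest execution has not revealed $i$.

Choose $t$ least over all configurations, and let $\phi$ be the corresponding honest history of $t-1$ rounds. The symbols $p,r,v,Q$ now refer to $\phi$. Then $\phi$ does not reveal $i$, so $i\ge p$. By the minimality of $t$,

$$\text{the deviating execution produces }\phi\text{ on every }K\in\mathcal K_\phi|_i.\tag{1}$$

After $\phi$, agent $i$ either *stays out* although $i\in Q$, or *intrudes* although $i\notin Q$. An intrusion requires $r\ge2$ and $i>\max Q$. It also requires $\phi$ to be non-exceptional, since joining cannot alter a collision.

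An intrusion can make the others search for two agents where there is only one. The next lemma drives that search to a contradiction.

**Lemma 5** (Descent). *Suppose that $i$ intrudes. There are $j\in Q$ and an invalid extension $\psi$ of $\phi$ such that the deviating execution produces $\psi$ on every $K\in\mathcal K_\phi|_i$ whose smallest pending agent is $j$. The rounds added to $\phi$ select nobody and do not reveal $i$. After them, the sweep starts at leaf $j$ or $j+1$.*

*Proof.* We maintain a vertex $u$ with $Q_u\subseteq Q$ and a history $\psi$ such that:

- **(H)** $\mathcal K_\psi$ consists of the members of $\mathcal K_\phi$ whose *two* smallest pending agents lie in $Q_u$;
- **(D)** the deviating execution produces $\psi$ on every member of $\mathcal K_\phi|_i$ whose *smallest* pending agent lies in $Q_u$.

By (1), these hold for $u=v$ and $\psi=(\phi,\perp)$. As long as $u$ is internal, $\min Q_u$ will be the least id in no closed query.

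Suppose that $u$ has children $u_0$ and $u_1$, from left to right. By Lemma 2, some member of $\mathcal K_\phi|_i$ has exactly one agent in $Q$, lying in $Q_{u_0}$. Move $i$ into $Q_{u_1}$ by Lemma 1(a). The result lies in $\mathcal K_\psi$, omits $i$, and has one agent in $Q_{u_0}$. Hence $\psi$ does not reveal $i$, and the search queries $u_0$ next.

Now take any $K$ as in (D). If it has two agents in $Q_u$, it lies in $\mathcal K_\psi$. Otherwise, moving $i$ into $Q_u$ gives a member of $\mathcal K_\psi$. Either way, Lemma 3 applies to each honest pending agent of $K$, so all their tokens are on $u_0$.

If the strategy of $i$ joins after $\psi$, append $\perp$ to $\psi$ and replace $u$ by $u_0$. Otherwise append $\emptyset$ and replace $u$ by $u_1$. Both steps preserve (H) and (D).

Eventually $u$ is a leaf $j$, and then $\psi$ is invalid by (H). The last round was a collision at $j$ or a silence at its left sibling, so the sweep starts at $j+1$ or $j$. $\square$

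*Proof of Theorem 3.1.* Lemmas 3 and 4 give the time bound. It remains to find a worsening configuration for the deviation fixed above.

*Case 1: $i$ intrudes.* Take $j$ and $\psi$ from Lemma 5. By Lemma 2 there is $K\in\mathcal K_\phi|_i$ with $K\cap Q=\{j\}$ on which an honest $i$ is selected in round $t+m$, where $m=|K\cap[p,i)|$. The deviating execution on $K$ produces $\psi$, after which only selection can reveal $i$. So $K$ is worsening unless $i$ is selected during the sweep, in a round $\tau\le t+m<2n$.

Suppose it is, and let $c\ge j$ be the leaf swept in round $\tau$. Round $t$ selected nobody, and at most $m-1$ rounds lie strictly between $t$ and $\tau$. Hence some $x\in K\cap[p,i)$ is still pending in round $\tau$. It does not join in that round, either in its turn or because of its trigger, so $c<x$. Also $c\notin K$, for otherwise $c$ would join. Thus
$$j<c<x<i.$$

By Lemma 1(a), $K'=K-x+c$ belongs to $\mathcal K_\phi|_i$. Its smallest pending agent is still $j$, so the deviating execution on $K'$ also produces $\psi$. The sweep reaches neither $c$ nor $x$ before round $\tau$, so the deviating executions on $K$ and $K'$ have the same feedback before that round. On $K'$, agent $i$ therefore joins in round $\tau$ and collides with $c$. Agent $c$ fires its trigger and blocks $i$ for $4n$ rounds. By Lemma 4, $K'$ is worsening.

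*Case 2: $i$ stays out and $\phi$ is not exceptional.* By Lemma 2 there is $K\in\mathcal K_\phi|_i$ with $K\cap Q=\{i\}$. An honest $i$ is revealed in round $t$. The deviation produces $(\phi,\emptyset)$ instead, and no configuration compatible with that history contains $i$. So $K$ is worsening.

*Case 3: $i$ stays out and $\phi$ is exceptional.* Put $R=[n]\setminus Q$. Since staying out can change the feedback of round 1, some configuration has exactly two agents in $Q$. It contains all of $R$, since otherwise moving one of the two into $R$ would show that $v$ is not crowded. Thus $k=|R|+2$.

Take $K=R\cup\{i,j\}$, with $i$ and $j$ below different children of $v$. The honest execution queries these children in rounds 2 and 3, so it selects $i$ by round 3. Under the deviation, round 1 returns $j$, which is invalid. The sweep then spends $|R|$ rounds on leaves that are all active, so $i$ is not revealed before round $|R|+2$. If $|R|\ge2$, then $K$ is worsening. If $|R|=1$, then $n=k=3$, so $K$ is the only configuration and is not improving, contrary to our assumption. $\square$

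## 5 Extensions and discussion

**Contention resolution.** The proof also applies when an agent's cost is the round in which it is selected. One only has to replace "revealed" by "selected" in Section 4.2. Every upper bound used there for an honest agent is a bound on its selection time, and every lower bound for the deviator excludes an earlier selection.

**Invalid histories.** If an invalid history were taken to reveal every agent vacuously, the theorem would be false. Let $n=8$ and $k=3$, and let agent 7 deviate only by joining after the history $(\perp,\perp)$. This affects just the configuration $\{0,1,7\}$, where it causes a collision at leaf 0. Agent 7 would then be revealed in round 3 instead of round 5. Lemma 12 of Chionas et al. [2023b] counts such a collision as a loss for the deviator, and so does Definition 1.

**Further directions.** The exchange property holds because the unresolved collisions constrain nested intervals. It would be interesting to find other adaptive searches, or other feedback functions, for which an analogue of Lemma 2 holds and leads to an efficient equilibrium.

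## References

F. Ardila. The Catalan matroid. *Journal of Combinatorial Theory, Series A*, 104:49–62, 2003.

J. Capetanakis. Tree algorithms for packet broadcast channels. *IEEE Transactions on Information Theory*, 25:505–515, 1979.

G. Chionas, B. S. Chlebus, D. R. Kowalski, and P. Krysta. Adversarial contention resolution games. In *IJCAI*, pages 2598–2606, 2023a.

G. Chionas, D. R. Kowalski, and P. Krysta. Combinatorial group testing with selfish agents. In *NeurIPS*, 2023b. Full version in the supplementary material.

R. Dorfman. The detection of defective members of large populations. *Annals of Mathematical Statistics*, 14:436–440, 1943.

A. Fiat, Y. Mansour, and U. Nadav. Efficient contention resolution protocols for selfish agents. In *SODA*, 2007.

J. F. Hayes. An adaptive technique for local distribution. *IEEE Transactions on Communications*, 26:1178–1186, 1978.

J. L. Massey. Collision-resolution algorithms and random-access communications. Technical Report UCLA-ENG-8016, 1980.

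B. S. Tsybakov and V. A. Mikhailov. Free synchronous packet access in a broadcast channel with feedback. *Problems of Information Transmission*, 14:259–280, 1978.
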